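\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\pp}{\mathcal{P}}
\newcommand{\nn}{\mathcal{N}}
\newcommand{\hs}{\hat{\sigma}}
\newcommand{\eps}{\varepsilon}

\title{Subsampling Black Boxes:\\ From Accuracy to Normality at Most Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the average of an arbitrary estimator over all subsamples of size $s=o(n)$.
Central limit theorems for such averages need a lower bound on a H\'ajek projection,
which is usually obtained from the inner workings of the estimator. We show that
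accuracy alone forces this bound. In standard parametric, regression and tail index
problems with minimax rate $s^{-r}$, suppose the estimator has $L^3$ error
$o((\log(n/s)/s)^r)$, tending to zero. Then its subsample average is asymptotically
normal about its mean, and the jackknife is consistent, outside a set of
distributions of vanishing probability under explicit priors. The logarithmic
threshold is sharp in order when $s$ is a power of $n$. For estimators with small
bias and nearly minimal spread for that bias, we obtain uniformly valid confidence
intervals for the parameter itself. Finally, on $o(n)$ categories no accuracy is
needed: for any bounded statistic and most distributions, the subsample average is
asymptotically normal unless its variance is below a prescribed power of $s/n$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many estimators are too irregular for their sampling distribution to be worked out.
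They select variables, tune a threshold, or return the output of a long numerical
search. A general way to tame such an estimator $T$ is to apply it to subsamples and
average the results. Given independent observations $Z_1,\dots,Z_n$ with law $P$ and
a subsample size $s$, this produces the $U$-statistic
\begin{equation}
\label{eq:u}
U=\binom{n}{s}^{-1}\sum_{i_1<\dots<i_s}T(Z_{i_1},\dots,Z_{i_s}).
\end{equation}

Wager \cite{wager} used this device to estimate the tail index of a heavy-tailed
distribution. His random block maxima (RBM) estimator is \eqref{eq:u} with $T$ the
Hill estimator \cite{hill} based on two order statistics. His proof of asymptotic
normality has two steps. The first, based on \cite{hoeffding,efron}, holds for any
$T$: the nonlinear part of $U$ has variance at most $(s/n)^2\Var[T]$. The second is a
calculation specific to his $T$, which shows that
\[
W=s\Var\big[\EE[T\mid Z_1]\big]
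\]
is asymptotically half of $\Var[T]$. The linear part of $U$ has variance $(s/n)W$, and
so it dominates.

The same plan underlies later work on inference for ensembles
\cite{mentch,athey,peng} and on extreme $U$-statistics \cite{oorschot}. The general
theorems in this literature take a lower bound on $W$ as a hypothesis; for example,
Peng, Coleman and Mentch \cite{peng} require $(s/n)\Var[T]/W\to0$. Such bounds have
been verified for base estimators with a transparent structure, including linear
smoothers, nearest neighbors and honest trees. B\"uhlmann and Yu \cite{buhlmann}
analyze some non-smooth estimators directly. For a complicated estimator, however,
often the only thing we know is a bound on its risk.

In this paper, we show that a risk bound can be enough. Suppose that $T$ estimates a
parameter $\theta(P)$ whose minimax rate is $s^{-r}$. An estimator with worst-case bias
$b$ must have variance of order at least $b^{2-1/r}/s$ \cite{low,derumigny}. Consider
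estimators whose spread, measured in $L^3$, attains this bound. They include both
rate-optimal estimators and heavily undersmoothed ones, such as the kernel of the RBM
estimator. Under the regularity conditions on the problem given below, the behavior
of $U$ is governed by $b$:
\begin{itemize}
\item If $b\ll s^{-r}$, then $U$ is asymptotically normal about its mean at every
distribution in the interior of the model. If $b\ll n^{-r}$, jackknife intervals cover
$\theta(P)$ itself, uniformly (Theorem \ref{theo:bias}).
\item If $b\ll(\log(n/s)/s)^r$, normality can fail at some distributions. But it holds,
and the jackknife is consistent, outside a set of vanishing prior probability. This is
our main result (Theorem \ref{theo:main}).
\item If the error is a large multiple of $(\log(n/s)/s)^r$ and $s$ is a power of $n$,
normality can fail on a set of prior probability close to one (Theorem
\ref{theo:sharp}).
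\end{itemize}
We assume no continuity, stability or locality of $T$. For example, the error bars in
\cite{wager} are computed for a threshold fixed in advance, whereas Corollary
\ref{coro:tail} lets each subsample choose its threshold from a suitable window by any
rule at all.

For categorical data we can also drop accuracy. Let there be $o(n)$ categories, and let
$T$ be any bounded statistic. Theorem \ref{theo:cat} shows that, for most distributions
in the sense of Lebesgue measure on the simplex, $U$ is asymptotically normal unless its
variance is below $(s/n)^A$. Here $A$ is an arbitrary constant.

Our arguments draw on several earlier ideas. Le Cam \cite{lecam} showed that
superefficiency is confined to a null set, and Putter and van Zwet \cite{putter} and
Beran \cite{beran} showed that bootstrap failure is confined to a small set of
parameters. We prove a result of this kind for degeneracy of the H\'ajek projection.
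Measuring difficulty through one-dimensional submodels follows Donoho and Liu
\cite{donoho}, and the proof of Theorem \ref{theo:bias} refines the change of measure
argument of \cite{low,derumigny}. Theorem \ref{theo:cat} is related to results in
complexity theory on the local behavior of low-degree polynomials at random points
\cite{kane,odonnell}. We are not aware of earlier work that derives normality of
\eqref{eq:u} from a risk bound alone.

\section{Subsample Averages}
\label{sec:setup}

The size $s$ and the statistic $T$ may both depend on $n$. We take $T$ to be symmetric
and non-random. A general algorithm is brought into this form by averaging over the
order of its inputs and over its internal randomness, which does not increase its
$L^p$ error. We always assume $s=o(n)$, and write
\[
q=\frac sn,\qquad L=\log\frac ns,\qquad \mu=\EE[T],\qquad \sigma^2=\Var[U],
\]
\[
g(z)=\EE[T\mid Z_1=z]-\mu,\qquad W=s\,\EE[g^2],\qquad M=\big(\EE|T-\mu|^3\big)^{1/3}.
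\]
Apart from $q$ and $L$, these quantities depend on $P$. Let $U^{(i)}$ be the average of
$T$ over the subsamples that omit $Z_i$. The jackknife estimate of $\sigma^2$ is
\[
\hs^2=\frac{n-1}{n}\sum_{i=1}^n\big(U^{(i)}-U\big)^2 .
\]
We measure the quality of Gaussian inference by
\[
\Delta_n(P)=\sup_x\big|\PP[U-\mu\le x\sigma]-\Phi(x)\big|
+\EE\big[\min\{1,|\hs^2/\sigma^2-1|\}\big],
\]
with $\Delta_n=2$ unless $0<\sigma<\infty$. If $\Delta_n\to0$, then
$(U-\mu)/\hs\Rightarrow\nn(0,1)$.

To give a meaning to ``most distributions,'' we draw $P$ from a prior $\Pi$. The prior
only measures the size of exceptional sets. All sampling statements are made for fixed
$P$, and $T$ may be designed with full knowledge of $\Pi$. We need $\Pi$ to be spread
out along directions in which $\theta$ is hard to estimate.

\begin{defi}
A \emph{segment of size $I$} is a family of laws $P_t$, $t\in[-1,1]$, with positive
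densities $p_t$ with respect to a common measure, such that $p_t$ extends at each sample
point to a holomorphic function $p_z$ of $|z|<5$, and
\[
\int\frac{|p_z-p_t|^2}{p_t}\le I\qquad\text{for all }t\in[-1,1]\text{ and }|z|<5 .
\]
\end{defi}

\begin{defi}
\label{defi:index}
The prior $\Pi$ has \emph{index} $r\in(0,1/2]$ for $\theta$ if there is a $c>0$ with the
following property. For every small $I>0$, we can generate $P\sim\Pi$ as $P_\tau$, where
$(P_t)$ is a random segment of size $I$, the variable $\tau$ is independent of the segment
and uniform on $[-1,1]$, and
\[
|\theta(P_t)-\theta(P_{t'})|\ge c\,I^r\,|t-t'|\qquad\text{for all }t,t'\in[-1,1].
\]
\end{defi}

We allow $\theta$ and $T$ to depend on a random label, such as a test point, that is drawn
along with $P$ and is constant on each segment. The symbols $O_\Pi$ and $o_\Pi$ denote
orders in $\Pi$-probability.

\subsection{Examples}
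\label{sec:examples}

\paragraph{Parametric models.} Let $P$ belong to an exponential family. Let the natural
parameter be uniform on a closed cube in the interior of the parameter space, and let
$\theta$ be its first coordinate. Put $r=1/2$.

\paragraph{Regression.} Let $Z=(X,Y)$, with $X$ uniform on $[0,1]^d$ and
$Y\mid X\sim\nn(f(X),1)$. Fix a non-integer $\alpha>0$, an $\alpha$-H\"older function
$f_0$, and a smooth compactly supported $\varphi$ that equals $1$ on $[0,1]^d$. Draw
\[
f(x)=f_0(x)+\sum_{j\ge0}\ \sum_{l\in\{0,\dots,2^j-1\}^d}
\tau_{jl}\,2^{-j\alpha}\varphi(2^jx-l),
\]
with the $\tau_{jl}$ independent and uniform on $[-1,1]$. All such $f$ lie in one
$\alpha$-H\"older ball. Let $\theta=f(x)$, where $x$ is fixed or drawn independently, and
put $r=\alpha/(2\alpha+d)$.

\paragraph{Heavy tails.} For $Z>1$, let $S$ and $h$ be the survival function and the
hazard rate of $\log Z$. Given $\rho<0$ and $B>1$, let $\hh(\rho,B)$ be the class of laws
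for which, for some $\gamma>0$ and all $y\ge0$,
\[
1/B\le h(y)\le B,\qquad |h(y)-1/\gamma|\le B\,S(y)^{|\rho|}.
\]
Then $\theta=\gamma$ is the tail index, and $\rho$ plays the role of the second-order
parameter. Put $r=|\rho|/(1+2|\rho|)$, the exponent of Hall and Welsh \cite{hall}. To
define $\Pi$, let $h=h_j$ on $[j,j+1)$, where
\begin{equation}
\label{eq:hazard}
h_0=1,\qquad h_j=h_{j-1}+c_0\,\tau_j\exp\Big(\rho\sum_{l<j}h_l\Big),\qquad
c_0=\Big(10\sum_{j\ge1}e^{\rho j/2}\Big)^{-1},
\end{equation}
and the $\tau_j$ are independent and uniform on $[-1,1]$.

\begin{lemm}
\label{lemm:examples}
Each of these three priors has the stated index $r$. The last one is supported on
$\hh(\rho,B)$ for some $B$.
\end{lemm}

The proofs of this lemma and of the numbered results below are in the Appendix.

\subsection{Exceptional distributions}
\label{sec:pitfall}

Rate optimality cannot imply normality at every distribution. Let $Z_i=\pm1$ have mean
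$\theta$, let $s\to\infty$, and write $\bar Z$ for the mean of a subsample. With
$u=s^{-1/2}$, set
\[
T=\bar Z-\frac{\sin(\sqrt s\,\bar Z)}{s\sin(u)\cos^{s-1}(u)} .
\]
The second term is $O(s^{-1/2})$, so $T$ is rate-optimal uniformly in $\theta$. Now expand
$\sin(\sqrt s\,\bar Z)=\operatorname{Im}\prod_l(\cos u+iZ_l\sin u)$. The linear terms in $T$
cancel. At $\theta=0$ the cubic term has variance asymptotic to $1/(6s)$, and so it
dominates $U$ by \eqref{eq:vj} below. Thus $U/\sigma\Rightarrow(\xi^3-3\xi)/\sqrt6$, where
$\xi$ is standard normal.

\section{Asymptotics of Accurate Estimators}
\label{sec:main}

We start from a form of the usual projection argument; compare \cite{wager,athey,peng}.
Let $v_j$ be the variance of the $j$-th order term in the Hoeffding decomposition of $U$,
so that $v_1=qW$.

\begin{lemm}
\label{lemm:criterion}
Consider any sequence of laws and statistics with $q\to0$ and $0<W<\infty$. Suppose that
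\begin{equation}
\label{eq:criterion}
\sum_{j\ge2}jv_j=o(v_1)\quad\text{and}\quad
\EE\big[g^2;\,g^2>\eta\,n\,\EE[g^2]\big]=o\big(\EE[g^2]\big)\ \text{ for all }\eta>0 .
\end{equation}
Then $\sigma^2\sim qW$ and $\Delta_n\to0$. The first condition holds if
$q\Var[T]/W\to0$, and both hold if $q\,(M^2/W)^3\to0$.
\end{lemm}

It remains to bound $W$ from below. The idea is to follow the mean $m(t)=\mu(P_t)$ along a
segment. Since $T$ is accurate, $m$ has to move with $\theta$, and so $m'$ is large
somewhere. An information inequality then shows that $W$ is large at that point. This
leaves open the possibility that $m$ is a staircase, flat almost everywhere. But $m$ is
holomorphic however irregular $T$ may be, and its growth is controlled by $e^{sI/2}$. When
$sI=o(L)$, this prevents $m'$ from being smaller by a power of $q$, except on a small set.

\begin{theo}
\label{theo:main}
Let $\Pi$ have index $r$, and let $s=o(n)$. Let $b\to0$ be a positive sequence with
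\begin{equation}
\label{eq:threshold}
b=o\left(\Big(\frac{\log(n/s)}{s}\Big)^r\right),
\end{equation}
and put $V=b^{2-1/r}/s$. Let $T$ be any sequence of statistics such that
\[
\mu-\theta=O_\Pi(b)\qquad\text{and}\qquad\Var[T]\le V\,(n/s)^{o_\Pi(1)} .
\]
Then $W\ge V\,(n/s)^{-o_\Pi(1)}$. Moreover, $\Delta_n(P)\to0$ in $\Pi$-probability if either
\begin{itemize}
\item[(i)] $M^2\le V\,(n/s)^{o_\Pi(1)}$, or
\item[(ii)] $T$ is uniformly bounded and $s\le n^\beta$ for some $\beta<1/(1+2r)$.
\end{itemize}
\end{theo}

Condition \eqref{eq:threshold} gives $b^2=V\cdot s\,b^{1/r}=o(VL)$, and $L=(n/s)^{o(1)}$.
A bound on the risk therefore supplies all the hypotheses at once.

\begin{coro}
\label{coro:risk}
Let $\Pi$ have index $r$, let $s=o(n)$, and let $b\to0$ satisfy \eqref{eq:threshold}. If
$(\EE|T-\theta|^3)^{1/3}=O_\Pi(b)$, then $\Delta_n\to0$ in $\Pi$-probability. Under (ii), it
is enough that $(\EE|T-\theta|^2)^{1/2}=O_\Pi(b)$.
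\end{coro}

In particular, an estimator with $L^3$ error $O(s^{-r})$ is covered for all $s\to\infty$
with $s=o(n)$. In the parametric example this bound is only needed for each fixed
parameter value, so superefficient estimators are allowed. In regression, an integrated
risk bound suffices, by Markov's inequality over the test point.

\begin{coro}
\label{coro:regression}
In the regression example, let $x$ be uniform on $[0,1]^d$, let $s=o(n)$, and let
$b\to0$ satisfy \eqref{eq:threshold}. Let $T=\hat f(x)$, where $\hat f$ is any learning
algorithm with $\EE\int|\hat f-f|^3=O(b^3)$ uniformly over the H\"older ball. Then
$\Delta_n\to0$ in probability over $(f,x)$. Under (ii), it is enough that
$\EE\int|\hat f-f|^2=O(b^2)$.
\end{coro}

Bounds of the second kind are what oracle inequalities for hold-out selection provide
\cite{wegkamp}. They need only one rate-optimal candidate among the bounded learners being
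compared, and the other candidates can be arbitrary.

\subsection{Sharpness of the threshold}

The little-$o$ in \eqref{eq:threshold} cannot be replaced by a big-$O$. At that level of
error there is room for $m$ to be a staircase.

\begin{theo}
\label{theo:sharp}
Consider the heavy-tailed example, or the regression example with $x\in(0,1)^d$ fixed.
Let $s\asymp n^\beta$ with $0<\beta<1$, and let $0<\delta<1$. There are uniformly bounded
estimators $T$ with
\[
\big(\EE|T-\theta|^3\big)^{1/3}=O\big((L/s)^r\big)
\]
uniformly over $\hh(\rho,B)$, respectively the H\"older ball, and sets of
$\Pi$-probability at least $1-\delta$, along which
$(U-\mu)/\sigma\Rightarrow(\xi^2-1)/\sqrt2$ with $\xi$ standard normal.
\end{theo}

\section{Estimators with Small Bias}
\label{sec:bias}

The results above are centered at $\mu$, since averaging does not change the bias. For
inference on $\theta$ we need an undersmoothed $T$. The relevant segments are then so short
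that $m$ is nearly linear on them, and the exceptional set disappears.

Let $\pp_0\subseteq\pp$ be two classes of laws. We say that $\pp_0$ is \emph{interior to
$\pp$ with index $r$} if there are $c,I_0>0$ such that, for all $P\in\pp_0$ and
$0<I\le I_0$, some $P'\in\pp$ satisfies
\[
\EE_P\big[(dP'/dP-1)^2\big]\le I\qquad\text{and}\qquad|\theta(P')-\theta(P)|\ge cI^r ,
\]
with $P'$ absolutely continuous with respect to $P$.

\begin{theo}
\label{theo:bias}
Let $\pp_0$ be interior to $\pp$ with index $r$, and let $s=o(n)$. Suppose that
$|\mu-\theta|\le b$ on $\pp$, where $b>0$, and put $V=b^{2-1/r}/s$. Assume that
$q\,(M^2/V)^3\to0$ uniformly on $\pp_0$.
\begin{itemize}
\item[(a)] If $s\,b^{1/r}(1+M^2/V)\to0$ uniformly on $\pp_0$, then $\Delta_n\to0$ uniformly
on $\pp_0$.
\item[(b)] If $b=o(n^{-r})$, then $(U-\theta)/\hs\Rightarrow\nn(0,1)$ uniformly on $\pp_0$.
\end{itemize}
\end{theo}

\section{Threshold Selection Within Subsamples}
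\label{sec:tail}

We now return to the tail index. Let $y_1>\dots>y_s$ be the ordered logarithms of a
subsample. The Hill estimator with threshold $k$ is
$H_k=k^{-1}\sum_{i\le k}i\,(y_i-y_{i+1})$.

\begin{coro}
\label{coro:tail}
Let $\rho<0$, $r=|\rho|/(1+2|\rho|)$ and $s=o(n)$.
\begin{itemize}
\item[(a)] Suppose that $L=o(s)$ and $(s/L)^{2r}\ll k_1\le k_2\ll L\,(s/L)^{2r}$. Let
$T=H_{\hat k}$, where $\hat k\in[k_1,k_2]$ is an arbitrary function of the subsample. Then
$\Delta_n\to0$ in probability under the prior \eqref{eq:hazard}.
\item[(b)] Fix $k\ge1$ and $B>1$. Let $T$ be a fixed measurable function of the spacings
$y_i-y_{i+1}$, $i\le k$. Suppose that $|T|\le C(y_1-y_{k+1})$ and that $T$ is unbiased for
$\gamma$ under every exact Pareto law. If $s\gg n^{1-2r}$, then
$(U-\gamma)/\hs\Rightarrow\nn(0,1)$ uniformly over $\hh(\rho,B)$.
\end{itemize}
\end{coro}

Part (a) includes every window $[s^{2r}/C,\,Cs^{2r}]$ around the optimal order of $k$. It
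applies even to an analyst who reports the largest estimate in the window. Such a choice
shifts $\mu$, but the jackknife still describes the fluctuations around $\mu$ correctly.

In part (b), the choice $T=y_1-y_2$ gives the RBM estimator. We obtain a uniform and
studentized version, on $\hh(\rho,B)$, of the unbiased case of the limit theorem in
\cite{wager}, without computing a projection. We may also take $T$ to be $H_{\hat k}$ divided
by its mean under the standard Pareto law. Here $\hat k\le k$ is chosen by any rule that
depends only on the ratios of the $k$ spacings.

\section{Categorical Data}
\label{sec:cat}

The estimators in Theorem \ref{theo:sharp} hide their non-Gaussian part in a direction that
the prior does not perturb. With categorical data the prior can perturb every direction, and
then $T$ need not estimate anything.

\begin{theo}
\label{theo:cat}
Let $Z$ take values in $\{1,\dots,K\}$, and let $\Pi$ be the Dirichlet distribution with
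parameters $a_1,\dots,a_K\ge1$, all of which may depend on $n$. Suppose that $s=o(n)$ and
$\sum_xa_x=o(n)$. Then, for any sequence of statistics with $|T|\le1$ and any $A,\eta>0$,
\[
\Pi\big[\,\Delta_n>\eta\ \text{ and }\ \sigma^2>(s/n)^A\,\big]\to0 .
\]
\end{theo}

Taking all $a_x=1$ gives Lebesgue measure on the simplex, for any $K=o(n)$. Taking
$a_x=1+Np^0_x$ with $K\ll N\ll n$ gives a small random perturbation of an arbitrary
distribution $p^0$.

The condition $K=o(n)$ cannot be dropped. Let $K=n$ and $a_x=1$, and let $T$ indicate
whether category $1$ occurs in the subsample. Then $np_1$ is asymptotically exponential
under $\Pi$. We have $U=0$ with probability $(1-p_1)^n$, and $U\ge q$ otherwise. So $U$ has a
non-vanishing atom, although $\sigma^2$ is at least of order $q^2$.

\section{Conclusion}

We showed that the non-degeneracy condition behind Gaussian inference for subsample
averages follows, at most distributions, from near-optimal accuracy of the base estimator.
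We also found the order of accuracy at which this implication stops holding. On $o(n)$
categories, normality at most distributions only requires a bounded statistic whose
subsample average has non-negligible variance.

These results have limits. The exceptional sets in Theorems \ref{theo:main} and
\ref{theo:cat} depend on $T$ and $n$, and we give no way to decide whether a given $P$
belongs to them. Accuracy is measured by moments, so adaptive rules that are only known to
be accurate in probability are not covered. Neither are risk bounds that lose a factor
$(\log s)^r$ or more. By Theorem \ref{theo:sharp}, treating the latter requires some
information about the algorithm beyond its risk, and it would be interesting to know how
little is enough.

\newpage
\section{Appendix: Proofs}

The letter $C$ denotes constants that may change from line to line. Lemma
\ref{lemm:criterion} holds along arbitrary sequences of laws. So if its hypotheses hold
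uniformly over a sequence of sets of laws, its conclusion does too. We use this without
further comment.

\subsection{Preparatory Lemmas}

\begin{lemm}
\label{lemm:segment}
Let $(P_t)$ be a segment of size $I$, and let $t\in[-1,1]$ be such that
$\Var_t[T]<\infty$. Then the mean of $T$ along the segment extends to a holomorphic function
$m$ on $|z|<5$, and
\[
|m(z)-m(t)|^2\le sI\,e^{sI}\Var_t[T],\qquad m'(t)^2\le sI\,W(P_t).
\]
\end{lemm}

\begin{proof}
An integral of pointwise holomorphic functions with locally bounded $L^1$ norms is
holomorphic and can be differentiated under the integral sign, by Cauchy's formula and
Fubini's theorem. So $\int p_z$ is holomorphic, and hence identically $1$. The product
$R_z=\prod_{i\le s}(p_z/p_t)(Z_i)$ therefore satisfies
\[
\EE_t[R_z]=1,\qquad\EE_t|R_z-1|^2\le(1+I)^s-1\le sI\,e^{sI}.
\]
Thus $m(z)=\EE_t[TR_z]$ is holomorphic. The first bound follows from the identity
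$m(z)-m(t)=\EE_t[(T-m(t))(R_z-1)]$.

By Cauchy's formula on a circle of radius $1$ around $t$, the score
$\psi=\partial_tp_t/p_t$ satisfies $\EE_t[\psi^2]\le I$. It has mean zero, so
$m'(t)=\EE_t[T\sum_i\psi(Z_i)]=s\,\EE_t[g\psi]$. The Cauchy--Schwarz inequality gives the
second bound.
\end{proof}

The next lemma is a classical estimate of Cartan type.

\begin{lemm}
\label{lemm:cartan}
Let $F$ be holomorphic near the disc $|z|\le3$, with $|F|\le e^\Lambda$ on that disc. Suppose
that $|F(t_0)|\ge1$ for some $t_0\in[-1,1]$. Then
$\int_{-1}^1\log^+(1/|F(t)|)\,dt\le C\Lambda$ for an absolute constant $C$.
\end{lemm}

\begin{proof}
The function $u=\Lambda-\log|F|$ satisfies $u\ge\log^+(1/|F|)$ and $u(t_0)\le\Lambda$. Dividing
$F$ by the Blaschke product of its zeros $w$ in the open disc gives
$u=u_0+\sum_w\Gamma(\cdot,w)$. Here $\Gamma$ is the Green function of the disc, and $u_0$ is
harmonic and, by the maximum principle, non-negative.

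Harnack's inequality gives $u_0\le Cu_0(t_0)$ on $[-1,1]$. We also have
$\int_{-1}^1\Gamma(t,w)\,dt\le C\,\Gamma(t_0,w)$ for every $w$. Indeed, for $|w|\le2$ the left
side is bounded above and $\Gamma(t_0,w)$ is bounded below. For $|w|>2$ we apply Harnack's
inequality in the disc $|z|<2$. Summing these bounds, $\int_{-1}^1u\le Cu(t_0)$.
\end{proof}

The last lemma concerns categorical data. Let $f$ be a polynomial of degree at most $n$ on the
simplex. By completeness of the multinomial family, $f(p)$ has a unique unbiased estimator
$U_nf$ based on the counts of $n$ observations. Write $v(f)=\Var_p[U_nf]$, and let $D_xf$ be
the derivative of $f$ at $p$ in the direction $e_x-p$, where $e_x$ is the $x$-th vertex.
Differentiating $f(p)=\EE_p[U_nf]$ shows that $\EE_p[U_nf\mid Z_1=x]-f=D_xf/n$. So the linear
part of $U_nf$ has variance
\[
v_1(f)=\frac1n\sum_xp_x(D_xf)^2 .
\]
The eigenvalues in the following lemma are known; see, e.g., \cite{khare}.

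\begin{lemm}
\label{lemm:jacobi}
Let $\Pi$ be a Dirichlet distribution with total parameter $a$. Write $f=\sum_jf_j$, where
$f_j$ has degree at most $j$ and is orthogonal in $L^2(\Pi)$ to all polynomials of degree
less than $j$. Put $\omega_j(n)=\prod_{i=0}^{j-1}(n-i)/(n+a+i)$. Then
\[
\EE_\Pi\EE_p\big[(U_nf)^2\big]=\sum_j\frac{\|f_j\|^2}{\omega_j(n)},\qquad
\EE_\Pi[v_1(f)]=\sum_j\frac{j(a+j-1)}{n}\,\|f_j\|^2 .
\]
\end{lemm}

\begin{proof}
Let $N$ be the vector of counts, and let $Bf(p)=\EE_p[\EE[f\mid N]]$, where the inner
expectation is the posterior mean. The operator $B$ is self-adjoint on $L^2(\Pi)$. A monomial
$\prod_xp_x^{m_x}$ of degree $j$ has posterior mean
$\prod_x(a_x+N_x)^{(m_x)}/(a+n)^{(j)}$, in terms of rising factorials. By the formula for
multinomial factorial moments, $B$ multiplies this monomial by $\omega_j(n)$, up to terms of
lower degree. Self-adjointness then gives $Bf_j=\omega_j(n)f_j$. Hence
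$U_nf_j=\EE[f_j\mid N]/\omega_j(n)$, and the first formula follows.

It follows that $\EE_\Pi[v(f)]=\sum_j(1/\omega_j(n)-1)\|f_j\|^2$. Now keep $f$ and $a$ fixed,
multiply by $n$, and let $n\to\infty$. The quantity $nv_1(f)$ does not depend on $n$, while
$v(f)-v_1(f)=O(n^{-2})$ uniformly in $p$. Since $n(1/\omega_j(n)-1)\to j(a+j-1)$, we get the
second formula.
\end{proof}

\subsection{Proof of Main Results}

\begin{proof}[Proof of Lemma \ref{lemm:criterion}]
Write the Hoeffding decomposition as $T-\mu=\sum_{j\ge1}\sum_{|J|=j}G_j(Z_J)$, and put
$w_j=\binom sj\EE[G_j^2]$. Then $w_1=W$ and $\sum_jw_j=\Var[T]$. Each $G_j(Z_J)$ enters $U$ with
weight $\binom sj/\binom nj$, so
\begin{equation}
\label{eq:vj}
v_j=w_j\binom sj\Big/\binom nj\le q^jw_j .
\end{equation}
Under \eqref{eq:criterion}, $\sigma^2\sim v_1$ and $U-\mu$ differs from $q\sum_ig(Z_i)$ by
$o(\sigma)$ in $L^2$. Lindeberg's theorem gives asymptotic normality.

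For the jackknife, write $U^{(i)}=\mu+\frac{s}{n-1}\sum_{l\ne i}g(Z_l)+R^{(i)}$. Since $U$ is the
average of the $U^{(i)}$, the quantity $\hs$ is a seminorm of the vector $(U^{(i)})_i$. The
squared seminorm of the linear part is
\[
\frac{s^2}{n(n-1)}\sum_i\big(g(Z_i)-\bar g\big)^2 ,
\]
where $\bar g$ is the average of the $g(Z_i)$. Its ratio to $v_1$ tends to $1$ in probability,
by the Lindeberg condition and the weak law for triangular arrays.

Consider next the remainder. The $j$-th order term of $R^{(1)}$ has variance $v_jn/(n-j)$, and
a fraction $j/(n-1)$ of its summands involve $Z_2$. So the squared seminorm of $(R^{(i)})_i$ has
expectation
\[
\frac{(n-1)^2}{2n}\,\EE\big[(R^{(1)}-R^{(2)})^2\big]=\sum_{j\ge2}\frac{n-1}{n-j}\,jv_j=o(v_1).
\]
Thus $\hs^2/\sigma^2\to1$ in probability, and $\Delta_n\to0$.

We turn to the sufficient conditions. For $q\le1/2$, \eqref{eq:vj} gives
$\sum_{j\ge2}jv_j\le2q^2\Var[T]$, which proves the first one. The map that sends a function
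$F$ of $Z_1,\dots,Z_s$ to $(\EE[F\mid Z_i]-\EE[F])_{i\le s}$ has norm at most $1$ from $L^2$ to
$\ell^2(L^2)$, and at most $2$ from $L^\infty$ to $\ell^\infty(L^\infty)$. By the Riesz--Thorin
theorem, $s\,\EE|g|^3\le2M^3$. Therefore
\[
\frac{\EE|g|^3}{\sqrt n\,\EE[g^2]^{3/2}}\le2\big(q\,(M^2/W)^3\big)^{1/2}.
\]
If the right side tends to zero, Lyapunov's condition holds. Also $q\Var[T]/W\to0$ in that
case, because $W\le\Var[T]\le M^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Since $b\to0$, $sb^{1/r}=o(L)$ and $L\to\infty$, we can choose $\lambda\to\infty$ with
$\lambda\le L$ such that $I=\lambda b^{1/r}$ satisfies $I\to0$ and $sI=o(L)$. Generate
$P=P_\tau$ from a segment of size $I$ as in Definition \ref{defi:index}, and put $\eps=cI^r$.
Then
\begin{equation}
\label{eq:eps}
\frac{\eps}{b}=c\lambda^r\to\infty,\qquad
\frac{\eps^2}{sI}=c^2\lambda^{2r-1}V\ge\frac{c^2V}{L}.
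\end{equation}
By the hypotheses on $T$, there is thus a positive sequence $\kappa\to0$ such that the set
\[
\mathcal G=\Big\{P:\ |\mu-\theta|\le\frac\eps4,\ \ \Var[T]\le e^{\kappa L}\frac{\eps^2}{sI}\Big\}
\]
has $\Pi$-probability tending to one.

Call a segment good if $\{t:P_t\in\mathcal G\}$ has Lebesgue measure greater than $1$. Since
$\tau$ is uniform and independent of the segment, Markov's inequality shows that the segment is
good with probability tending to one.

Fix a good segment. There are $t_1,t_2$ with $|t_1-t_2|\ge1$ and
$P_{t_1},P_{t_2}\in\mathcal G$. The values of $\theta$ at these points differ by at least
$\eps$, so $|m(t_1)-m(t_2)|\ge\eps/2$. By the mean value theorem, $|m'(t_0)|\ge\eps/4$ for some
$t_0\in[-1,1]$. On the other hand, Lemma \ref{lemm:segment} applied at $t_1$ gives
\[
|m(z)-m(t_1)|\le\eps\,e^{(\kappa L+sI)/2}\qquad\text{for }|z|<5 .
\]
By Cauchy's estimate, $|m'|$ obeys the same bound on $|z|\le3$. We may therefore apply Lemma
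\ref{lemm:cartan} to $F=4m'/\eps$, with $\Lambda=(\kappa L+sI)/2+\log4=o(L)$. On every good
segment, it gives
\[
\EE\Big[\log^+\frac{\eps}{4|m'(\tau)|}\ \Big|\ \text{segment}\Big]\le C\Lambda .
\]
Hence $|m'(\tau)|\ge\eps\,e^{-o_\Pi(L)}$. With probability tending to one
$P_\tau\in\mathcal G$, and then Lemma \ref{lemm:segment} also applies at $\tau$. Together with
\eqref{eq:eps}, this yields
\[
W(P_\tau)\ge\frac{m'(\tau)^2}{sI}\ge V\,e^{-o_\Pi(L)},
\]
which is the first claim.

Since $q=e^{-L}$, we get $q\Var[T]/W\to0$ in $\Pi$-probability. Under (i) we also get
$q\,(M^2/W)^3\to0$, and Lemma \ref{lemm:criterion} applies.

Under (ii), the function $g$ is uniformly bounded. As $2-1/r\le0$, condition
\eqref{eq:threshold} gives $V\ge s^{-2r}L^{2r-1}$ for large $n$. So
\[
n\,\EE[g^2]=W/q\ge n^{1-o_\Pi(1)}s^{-1-2r}\to\infty
\]
in $\Pi$-probability. The event in the second condition of \eqref{eq:criterion} is then empty,
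and Lemma \ref{lemm:criterion} applies again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:bias}]
(a) Let $I=(4b/c)^{1/r}$, so that $sI\to0$ and $b^2/(sI)$ is a constant multiple of $V$. Given
$P\in\pp_0$, choose $P'$ for this $I$. Then $|\mu(P')-\mu(P)|\ge4b-2b=2b$. Put
$\psi=dP'/dP-1$, and write
\[
\prod_{i\le s}\big(1+\psi(Z_i)\big)=1+\sum_{i\le s}\psi(Z_i)+R .
\]
By orthogonality, $\EE[R^2]\le e^{sI}-1-sI\le(sI)^2$ for large $n$. Multiplying by $T-\mu(P)$
and taking expectations under $P$, we obtain
\[
2b\le s\,|\EE[g\psi]|+M\,sI\le\sqrt{sI\,W}+M\,sI .
\]
By hypothesis, $(MsI/b)^2=C\,sI\,M^2/V\to0$. So $W\ge b^2/(sI)$ for large $n$, uniformly on
$\pp_0$. Thus $q\,(M^2/W)^3\to0$, and Lemma \ref{lemm:criterion} applies.

(b) Now $sb^{1/r}=o(q)$. Also $qM^2/V=q^{2/3}\big(q\,(M^2/V)^3\big)^{1/3}\to0$. So the hypothesis
of (a) holds. The bias is negligible, because $b^2/(qW)\le sI/q=nI\to0$.
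\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:cat}]
We may take $A$ to be an integer. Draw an auxiliary sample of size $\lceil\sqrt{sn}\rceil$ from
$p$ and condition on it. The conditional law of $p$ is again Dirichlet with all parameters at
least $1$, and its total parameter $a$ satisfies $\sqrt{sn}\le a=o(n)$. The bounds below depend
on this law only through $a$. So we may assume that $\Pi$ itself has these properties. Put
$\delta=a/n\to0$ and $J=2A+4$.

The mean $\mu$ is a polynomial in $p$ of degree at most $s$, with $T=U_s\mu$ and $U=U_n\mu$. In
the notation of Lemma \ref{lemm:jacobi}, write $\mu=f+\tilde f$ with $f=\sum_{j\le J}\mu_j$.

\emph{The high-degree part.} Since $|T|\le1$, Lemma \ref{lemm:jacobi} gives
$\sum_j\|\mu_j\|^2/\omega_j(s)\le1$. For large $n$ and $j\le s$, each factor in
$\omega_j(s)/\omega_j(n)$ is at most $2s/a\le2\sqrt q$. Hence
\[
\EE_\Pi[v(\tilde f)]\le\sum_{j>J}\frac{\|\mu_j\|^2}{\omega_j(n)}\le(2\sqrt q)^{J+1},
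\]
and so $v(\tilde f)\le q^{A+1}$ with probability tending to one. If $f$ is constant, the theorem
follows from this bound. Assume from now on that it is not.

\emph{The low-degree part.} For $1\le j\le J$, we have
$1/\omega_j(n)-1=j(a+j-1)/n+O(\delta^2)$. Lemma \ref{lemm:jacobi} then gives
\begin{equation}
\label{eq:nonlinear}
\EE_\Pi[v(f)-v_1(f)]\le C\delta\,\EE_\Pi[v_1(f)] .
\end{equation}
The law $\Pi$ is log-concave, because all its parameters are at least $1$. The inequality of
Carbery and Wright \cite{carbery} states that, under a log-concave law in any dimension, a
nonzero polynomial $Q$ of degree at most $D$ satisfies
\begin{equation}
\label{eq:cw}
\PP\big[|Q|\le u\|Q\|_2\big]\le CD\,u^{1/D}\qquad\text{for all }u>0,
\end{equation}
with $C$ absolute. In particular, $\|Q\|_2\le C_D\|Q\|_1$.

Call a category $x$ rare if $np_x\le\delta^{-1/2}$. Let $\ell(f)$ be the part of the sum defining
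$v_1(f)$ that comes from rare categories. Since $p_x$ is stochastically larger than a
$\mathrm{Beta}(1,a-1)$ variable, $x$ is rare with probability at most $\delta^{1/2}$. Apply the
Cauchy--Schwarz inequality and the norm comparison to each polynomial $p_x(D_xf)^2$, which has
degree at most $2J+1$. Summing over $x$, we get
\begin{equation}
\label{eq:rare}
\EE_\Pi[\ell(f)]\le C\delta^{1/4}\,\EE_\Pi[v_1(f)] .
\end{equation}
By \eqref{eq:cw} applied to $Q=v_1(f)$, we have $v_1(f)\ge\delta^{1/16}\EE_\Pi[v_1(f)]$ with
probability tending to one. Combining this with \eqref{eq:nonlinear}, \eqref{eq:rare} and
Markov's inequality, we find that with probability tending to one,
\[
v(f)-v_1(f)+\ell(f)\le\delta^{1/16}\,v_1(f)\qquad\text{and}\qquad v(\tilde f)\le q^{A+1}.
\]

\emph{Conclusion.} Fix $p$ for which these two bounds hold and $\sigma^2=v(\mu)>q^A$. The square
roots of $v$, $v_1$, $v-v_1$ and $\ell$ are seminorms, and all are bounded by $\sqrt v$. Since
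$v(\tilde f)=o(v(\mu))$, it follows that
\[
v(\mu)-v_1(\mu)=o(v_1(\mu))\qquad\text{and}\qquad\ell(\mu)=o(v_1(\mu)).
\]
By \eqref{eq:vj},
\[
\sum_{j\ge2}jv_j\le J\,\big(v(\mu)-v_1(\mu)\big)+(J+1)\,q^{J+1}=o(v_1(\mu)),
\]
which is the first condition in \eqref{eq:criterion}. For the second, recall that
$g(x)=D_x\mu/s$. Rare categories therefore contribute $o(\EE[g^2])$ to $\EE[g^2]$. Every other
category satisfies $g(x)^2\le\EE[g^2]/p_x\le\delta^{1/2}n\,\EE[g^2]$. So Lemma
\ref{lemm:criterion} applies.
\end{proof}

\subsection{Proofs for the Examples}

\begin{proof}[Proof of Lemma \ref{lemm:examples}]
\emph{Parametric models.} Cut the first edge of the cube into equal intervals of length $2\eps$.
Condition on the interval and on the other coordinates, and let $\eta_z=\eta_0+z\eps e_1$
parametrize the resulting segment. The log-partition function $\Psi$ is holomorphic near the
cube, and for small $\eps$,
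\[
\int\frac{|p_z|^2}{p_t}=\exp\big\{\Psi(2\operatorname{Re}\eta_z-\eta_t)+\Psi(\eta_t)
-2\operatorname{Re}\Psi(\eta_z)\big\}=1+O(\eps^2).
\]
So we may take $\eps\asymp I^{1/2}$.

\emph{Regression.} Given $j$, choose $l$ with $2^jx-l\in[0,1]^d$, and condition on all coefficients
other than $\tau_{jl}$. Along this segment $\theta$ has slope $2^{-j\alpha}$. For a complex shift
$w$ in the mean of a standard normal variable, the squared modulus of the likelihood ratio has
expectation $e^{|w|^2}$. So the segment has size $C2^{-j(2\alpha+d)}$. Take the first $j$ for
which this is at most $I$.

\emph{Heavy tails.} Replace one coefficient $\tau_j$ in \eqref{eq:hazard} by $z$ with $|z|<5$. By
induction and the choice of $c_0$, all $h_i(z)$ are holomorphic and satisfy $|h_i(z)-1|\le1/2$. Put
$\eps_j=c_0S(j)^{|\rho|}$, which depends only on $\tau_1,\dots,\tau_{j-1}$. Summing a geometric
series gives
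\begin{equation}
\label{eq:close}
|h_i(z)-h_{j-1}|\le C\eps_j\qquad\text{for all }i\ge j .
\end{equation}
Taking $z=\tau_j$ and letting $i\to\infty$ shows that the prior is supported on some $\hh(\rho,B)$.

Let $p_z=h\exp(-\int h)$ be the resulting density of $\log Z$. Then $p_z=p_t$ on $[0,j)$. For
$y\ge j$, \eqref{eq:close} gives
\begin{equation}
\label{eq:ratio}
|p_z(y)/p_t(y)-1|\le C\eps_j\,(1+y-j)\,e^{C\eps_j(y-j)} .
\end{equation}
The hazard rate is at least $1/2$. So for large $j$ the segment has size
$I_j=C\eps_j^2S(j)$, which is a constant multiple of $\eps_j^{1/r}$. Next,
\[
\frac1\gamma=h_{j-1}+\eps_jz+\eps_j\sum_{i>j}\tau_i\exp\Big(\rho\sum_{l=j}^{i-1}h_l(z)\Big).
\]
By \eqref{eq:close}, the sum over $i$ varies by $O(\eps_j)$ over $|z|<5$. Its derivative on
$[-1,1]$ is thus $O(\eps_j)$. For large $j$, it follows that $\gamma$ is monotone along the
segment, with slope at least a constant multiple of $\eps_j$ in absolute value.

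Finally, take the first $j$ with $I_j\le I$. The ratios $I_j/I_{j-1}$ are bounded away from $0$
and $1$, so $j$ is large when $I$ is small, and $\eps_j\asymp I^r$. The event that a given $j$ is
selected depends only on $\tau_1,\dots,\tau_{j-1}$. Hence the selected coefficient is uniform and
independent of the segment.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:tail}]
(a) By the R\'enyi representation, the variables $E_i=i\log(S(y_{i+1})/S(y_i))$ are independent
standard exponentials. Let $\bar E_k$ be the average of the first $k$ of them. On $\hh(\rho,B)$ we
have $|1/h-\gamma|\le B^3S^{|\rho|}$, and so
\begin{equation}
\label{eq:hill}
|H_k-\gamma|\le\gamma\,|\bar E_k-1|+B^3\,S(y_{k+1})^{|\rho|}\,\bar E_k .
\end{equation}
The sequence $\bar E_k$ is a reversed martingale. The variable $S(y_{k+1})$ increases with $k$ and
has the $\mathrm{Beta}(k+1,s-k)$ law. By Doob's and H\"older's inequalities,
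$\max_{k_1\le k\le k_2}|H_k-\gamma|$ has $L^3$ norm $O(b)$, where
$b=k_1^{-1/2}+(k_2/s)^{|\rho|}$. Since $(1-2r)|\rho|=r$, the conditions on $k_1$ and $k_2$ give
$b=o((L/s)^r)$. Now apply Corollary \ref{coro:risk}.

(b) We first check that $\hh(\rho,B)$ is interior to $\hh(\rho,2B)$ with index $r$. For small
$\eps$, choose $y_0$ with $BS(y_0)^{|\rho|}=\eps$, and lower the hazard rate by $\eps$ on
$(y_0,\infty)$. This lowers $1/\gamma$ by $\eps$ and does not decrease $S$, so the new law lies in
$\hh(\rho,2B)$. As in \eqref{eq:ratio}, its chi-squared divergence from the original law is at most
$C\eps^2S(y_0)\le C\eps^{1/r}$.

Next we bound the bias on $\hh(\rho,2B)$. Given $y_{k+1}=y$, the $k$ excesses over $y$ are
distributed as the order statistics of independent variables with hazard rate $h(y+\cdot)$. Their
density at $u$ differs from the exponential density with mean $\gamma$ by at most
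$CS(y)^{|\rho|}(1+u)e^{-u/(2B)}$, and both densities are at most $Ce^{-u/(2B)}$. Since $T$ is
unbiased for exponential excesses and grows at most linearly,
\[
|\mu-\gamma|\le C\,\EE\big[S(y_{k+1})^{|\rho|}\big]\le Cs^{\rho},\qquad M\le C .
\]
With $b=Cs^\rho$, the quantity $V=b^{1/\rho}/s$ is constant. Moreover $b=o(n^{-r})$, because
$s\gg n^{1-2r}$. So Theorem \ref{theo:bias}(b) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:sharp}]
Here $L\asymp\log n$. In both examples there is a bounded estimator $\hat\theta$, based on $s$
observations, such that
\[
\PP\big[|\hat\theta-\theta|>\eps\big]\le n^{-10},\qquad\eps=C(L/s)^r,
\]
uniformly over the class. For the tail index, take $H_k$ with $k=\lceil L(s/L)^{2r}\rceil$, and
apply Bernstein's inequality to both terms in \eqref{eq:hill}. For regression, take
$s^{-1}\sum_iY_i\,w^{-d}\phi((X_i-x)/w)$, where $w=(L/s)^{1/(2\alpha+d)}$ and $\phi$ is a bounded,
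compactly supported kernel of order $\lfloor\alpha\rfloor$. Its bias is $O(w^\alpha)$, and
Bernstein's inequality bounds its fluctuations. In both cases, clip the estimate to a bounded
interval containing all values of $\theta$.

Let $R$ be $\hat\theta$ rounded to a grid of spacing $2\eps/\delta$. If the offset of the grid is
uniformly random, any given $\theta$ lies within $\eps$ of a rounding boundary with probability
$\delta$. We can therefore fix an offset for which this event has $\Pi$-probability at most
$\delta$. For every other $P$, the statistic $R$ is constant outside an event of probability
$n^{-10}$. Its subsample average then has variance $O(n^{-10})$.

Let $\chi(Z)=\pm1$ be the sign of $Z-2$ in the heavy-tailed example, and the sign of the first
coordinate of $X$ minus $1/2$ in the regression example. This is a fair sign under every $P$ drawn
from $\Pi$. Put
\[
T=R+s^{-3}\sum_{i\ne l}\chi(Z_i)\chi(Z_l).
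\]
The added term is at most $1/s$ in absolute value, so $T$ has the stated accuracy. The subsample
average of the added term is
\[
\frac{s-1}{s^2(n-1)}\Big[\Big(\frac1{\sqrt n}\sum_{i\le n}\chi(Z_i)\Big)^2-1\Big].
\]
Its variance is asymptotic to $2/(sn)^2$, which is much larger than $n^{-10}$. So this term
determines the limit law, and the central limit theorem completes the proof.
\end{proof}

\end{document}
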